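# Alternating Minimization for Total Variation with Several Dictionaries: Convergence for Orthonormal Bases and a Counterexample for Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Li and Ng proved that alternating minimization converges strongly for a denoising model which combines the total variation with one orthonormal wavelet basis. In this paper, we study how far their theorem extends to several dictionaries. For any finite number of orthonormal bases, any $L^2$ image and any initialization, we prove that the iterates have finite length and converge strongly to a minimizer. The main tool is a general length estimate: in finite dimension, a bounded sequence satisfying the usual sufficient decrease and relative error conditions for a convex function has finite length, without any Kurdyka–Łojasiewicz inequality. We then construct three frames, an image and an initialization for which the iterates do not converge even weakly. Each frame is an orthonormal basis together with unnormalized atoms of arbitrarily small total energy.

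**AMS subject classifications:** 90C25, 52A41, 65K10, 94A08

**Key words:** Alternating minimization, convergence, finite length, frame, wavelet shrinkage, total variation.

## 1 Introduction

Many denoising methods split an image into components and give each component its own penalty. In what follows, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, and $f$ is an observed image in $\mathcal H:=L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The cartoon component is usually penalized by the total variation $TV(w)=\int_\Omega|Dw|$, which is $+\infty$ outside $BV(\Omega)$. Details and textures are penalized by the $\ell^1$ norms of their coefficients in dictionaries $\mathcal D_1,\dots,\mathcal D_M$. With positive parameters $\beta,\alpha_1,\dots,\alpha_M$, this gives the model

$$\min_{w,r^1,\dots,r^M\in\mathcal H}\ \frac12\Big\|f-w-\sum_{i=1}^Mr^i\Big\|^2+\beta\,TV(w)+\sum_{i=1}^M\alpha_i\sum_{\varphi\in\mathcal D_i}|\langle r^i,\varphi\rangle|.\tag{1.1}$$

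Models of this kind underlie the morphological component analysis of Starck, Elad and Donoho [17]. The natural algorithm minimizes over one component at a time, in cyclic order.

Zeng, Li and Ng [21] proved that this algorithm converges strongly when $M=1$ and the dictionary is an orthonormal wavelet basis. In comparing their work with [17], they attribute their more rigorous treatment to the use of a single dictionary. Indeed, with two components the algorithm is a forward-backward splitting [9], and this structure is lost when a third is added.

For more components, the known results are of two kinds. Under convexity alone, the residual converges, as in Dykstra's algorithm [7, 11], and cluster points are minimizers [16, 19]. This does not show that the individual components converge. Their convergence has been obtained from polyhedral structure [14] or from a Kurdyka–Łojasiewicz (KL) inequality [1, 20]; see [3] for recent work under hypotheses of the latter kind. Such results cover (1.1) on a fixed pixel grid, where the energy is semi-algebraic. We know of no such inequality for (1.1) with general $f\in\mathcal H$ and general bases. Convexity does not imply the KL inequality even in the plane [5], and exact block minimization of a general smooth convex function can fail to converge [6].

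The goal of this paper is to find out how far the theorem of [21] can be extended. We obtain three results.

1. If $\mathcal D_1,\dots,\mathcal D_M$ are orthonormal bases, then for every $M$, every $f$ and every initialization, the iterates have finite length and converge strongly to a minimizer (Theorem 4.2).
2. For convex functions on $\mathbb R^d$ and bounded sequences, the finite length theorem of Attouch, Bolte and Svaiter [1] holds without the KL hypothesis (Theorem 4.1). This is the main step towards the first result.
3. Orthonormal bases cannot be replaced by frames in (1.1), even by frames with bounds $1$ and $1+\varepsilon$. For $M=3$ we give an example in which weak convergence fails (Theorem 5.1). Its dictionaries and initialization are built for the purpose, and its cartoon component stays zero.

The closest geometric results concern self-contracted curves, along which the distance to every later point decreases. Bounded curves of this kind have finite length in finite dimension [10, 15, 18], which applies to proximal gradient methods [4]. Our sequences need not be self-contracted: a step is only assumed to be bounded by a multiple of the distance to the convex hull of the later points. We borrow averaging over directions from the mean width argument of Manselli and Pucci [15]. An induction on dimension is also used by Stepanov and Teplitskaya [18]. In the counterexample, the plan of joining finite-dimensional pieces that run on widely separated time scales follows the examples for projections in [12, 13]. In those examples weak convergence is retained.

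The rest of the paper is organized as follows. Section 2 collects preliminaries. Section 3 presents the algorithm and its first properties. Section 4 contains the length estimate and the convergence theorem. Section 5 constructs the counterexample, and Section 6 gives concluding remarks.

## 2 Preliminaries and discussions

### 2.1 Proximal maps

For a proper, convex, lower semicontinuous (l.s.c.) function $g$, let $\operatorname{prox}_g(y)$ be the minimizer of $\frac12\|y-\cdot\|^2+g$. We use the following standard facts [2].

- We have $p=\operatorname{prox}_g(y)$ if and only if $y-p\in\partial g(p)$. At any point $r$, the objective exceeds its minimum by at least $\frac12\|r-p\|^2$.
- The maps $\operatorname{prox}_g$ and $I-\operatorname{prox}_g$ are $1$-Lipschitz. The minimum value is a convex function of $y$ with gradient $y-\operatorname{prox}_g(y)$.
- The operator $\partial g$ is monotone and has closed graph.

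If $h$ is convex and $\lambda$-Lipschitz, then $\operatorname{prox}_{g+h}(y)=\operatorname{prox}_g(y-\xi)$ for some subgradient $\xi$ of $h$. Hence

$$\|\operatorname{prox}_{g+h}(y)-\operatorname{prox}_g(y)\|\le\lambda.\tag{2.1}$$

### 2.2 Basic properties of the model

A countable indexed family $\mathcal D$ is a *frame* with bounds $0<\Lambda\le\Lambda'$ if

$$\Lambda\|r\|^2\le\sum_{\varphi\in\mathcal D}\langle r,\varphi\rangle^2\le\Lambda'\|r\|^2\qquad(r\in\mathcal H).$$

All dictionaries below are frames. Write

$$r^0=w,\qquad g_0=\beta\,TV,\qquad g_i=\alpha_i\sum_{\varphi\in\mathcal D_i}|\langle\cdot,\varphi\rangle|\quad(1\le i\le M),$$

and let $E(r^0,\dots,r^M)$ be the energy in (1.1).

**Proposition 2.1.** *The energy $E$ is coercive and has a minimizer. A point is a minimizer if and only if its residual $f-\sum_{i=0}^Mr^i$ belongs to $\partial g_i(r^i)$ for every $i$.*

*Proof.* The lower frame bound shows that $g_i(r^i)$ controls $\|r^i\|$ for $i\ge1$. The quadratic term then controls $\|r^0\|$. As $E$ is convex and l.s.c., it has a minimizer. The stated inclusions are the condition $0\in\partial E$. □

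## 3 Alternating minimization algorithm

The algorithm is the following.

1. Initialize $r_0^1,\dots,r_0^M\in\mathcal H$.
2. For $n=1,2,\dots$, and for $i=0,\dots,M$ in turn, set

$$r_n^i=\operatorname{prox}_{g_i}\Big(f-\sum_{j<i}r_n^j-\sum_{j>i}r_{n-1}^j\Big).\tag{3.1}$$

The step $i=0$ is total variation denoising. For orthonormal bases, the other steps are soft shrinkages. The residual after step $i$ satisfies

$$v_n^i:=f-\sum_{j\le i}r_n^j-\sum_{j>i}r_{n-1}^j\in\partial g_i(r_n^i).\tag{3.2}$$

Fix a minimizer $(r_*^0,\dots,r_*^M)$ with residual $v_*$. The next two propositions are of a familiar kind (compare [11] and [8], respectively), and we include their short proofs.

**Proposition 3.1.** *The iterates are bounded, and $v_n^i\to v_*$ strongly for every $i$.*

*Proof.* The energy is finite after the first cycle. Each later step lowers it by at least $\frac12\|r_n^i-r_{n-1}^i\|^2$. Thus the iterates are bounded, the steps tend to zero, and $v_n^i-v_n^M\to0$. Monotonicity gives

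$$\sum_i\langle v_n^i-v_*,r_n^i-r_*^i\rangle\ge0.$$

Since $\sum_i(r_n^i-r_*^i)=v_*-v_n^M$, we obtain

$$\|v_n^M-v_*\|^2\le\sum_i\|v_n^i-v_n^M\|\,\|r_n^i-r_*^i\|\to0.\qquad\square$$

**Proposition 3.2.** *If $\mathcal D_i$ is an orthonormal basis, there is a finite-dimensional space $V_i$ containing $r_n^i$ for all large $n$.*

*Proof.* Let $V_i$ be spanned by the finitely many $\varphi\in\mathcal D_i$ with $|\langle v_*,\varphi\rangle|\ge\alpha_i/2$. By (3.2), $\langle r_n^i,\varphi\rangle\ne0$ implies $|\langle v_n^i,\varphi\rangle|=\alpha_i$. Hence $r_n^i\in V_i$ once $\|v_n^i-v_*\|\le\alpha_i/2$. □

## 4 Convergence analysis

### 4.1 A length estimate

Let $c\in(0,1]$, and let $W$ be a nonempty finite interval of integers. For $k\in W$, suppose we are given points $x_k\in\mathbb R^d$, unit vectors $\nu_k$ and numbers $s_k>0$ such that

$$|x_{k+1}-x_k|\le s_k,\qquad \nu_k\cdot(x_j-x_k)\ge cs_k\quad(j>k),\tag{4.1}$$

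whenever the indices belong to $W$. Define the affine functions

$$A_k(y)=cs_k-\nu_k\cdot(y-x_k).$$

Then $A_k(x_k)=cs_k$, while $A_k\le0$ at all later points. For a nonempty subinterval $J\subset W$, put

$$L(J)=\sum_{k\in J}s_k,\qquad H(J)=\max_{j,k\in J}A_k(x_j)>0.$$

The lemma says that a single one of the half-spaces $\{A_k\le0\}$ misses some point by a fixed fraction of the total length.

**Lemma 4.1.** *There is $\theta=\theta(d,c)>0$ such that (4.1) implies $H(W)\ge\theta L(W)$.*

*Proof.* Call an interval $J$ *$(m,\varepsilon)$-flat* if all $\nu_k$, $k\in J$, lie within distance $\varepsilon$ of one $m$-dimensional linear subspace. We show by induction on $m=0,\dots,d$ that there is $\varepsilon_m\in(0,c]$, depending only on $m$ and $c$, such that

$$H(W)\ge\varepsilon_mL(W)\quad\text{whenever $W$ is $(m,\varepsilon_m)$-flat}.\tag{4.2}$$

The case $m=d$ is the lemma. For $m=0$ take $\varepsilon_0=c/2$. Then the assertion is vacuous, because the $\nu_k$ are unit vectors.

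For $m\ge1$, set

$$\varepsilon=\varepsilon_{m-1},\qquad\kappa=\Big(\frac{\varepsilon^2}{32m}\Big)^m,\qquad\varepsilon_m=\eta=\frac{\varepsilon\kappa}{48}.$$

Let $W$ be $(m,\eta)$-flat with subspace $F$. Let $P$ be the orthogonal projection onto $F$, and write $L=L(W)$.

*Step 1: cutting the interval.* Starting from the left, repeatedly remove the shortest initial interval which is not $(m-1,\varepsilon)$-flat. Call the removed intervals *blocks*. The remainder is empty or $(m-1,\varepsilon)$-flat. If it carries at least half of $L$, the induction hypothesis gives $H(W)\ge\varepsilon L/2\ge\eta L$. We may therefore assume that the blocks carry at least half of $L$.

A block $J$ consists of an $(m-1,\varepsilon)$-flat interval, possibly empty, followed by one index. One of these two parts carries at least half of $L(J)$. By the induction hypothesis, or by $A_k(x_k)=cs_k$, there are $k_0\in J$ and a point $y_J\in\{x_j:j\in J\}$ with

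$$A_{k_0}(y_J)\ge\varepsilon L(J)/2.$$

*Step 2: many directions for each block.* Choose $k_1,\dots,k_m\in J$ successively so that $P\nu_{k_i}$ is at distance at least $\varepsilon/2$ from the span of $P\nu_{k_1},\dots,P\nu_{k_{i-1}}$. This is possible because $J$ is not $(m-1,\varepsilon)$-flat and $|\nu_k-P\nu_k|\le\eta\le\varepsilon/2$.

For $\lambda\in[0,\varepsilon/(4m)]^m$, put

$$A=A_{k_0}+\sum_{i=1}^m\lambda_iA_{k_i},\qquad \tilde u=-\nabla A=\nu_{k_0}+\sum_{i=1}^m\lambda_i\nu_{k_i}.$$

The coefficients sum to at most $2$, and $A_k(y_J)\ge-L(J)$ for $k\in J$. Consequently

$$A(y_J)\ge\frac{\varepsilon L(J)}4,\qquad A(x_j)\le0\ \text{ for $j$ after $J$},\qquad A(x_j)\le2H(W)\ \text{ for all }j\in W.\tag{4.3}$$

Also $|\tilde u-P\tilde u|\le2\eta$. As $\lambda$ varies, $P\tilde u$ fills a parallelepiped $U_J\subset F$ of $m$-dimensional volume at least $(\varepsilon^2/(8m))^m$.

*Step 3: a common direction.* All the $U_J$ lie in the ball of radius $2$ in $F$, whose volume is at most $4^m$. Average $\sum_JL(J)\mathbf 1_{U_J}$ over this ball. We find $u\in F$ such that the blocks $J_1<\dots<J_q$ with $u\in U_{J_i}$ satisfy

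$$\sum_{i=1}^qL(J_i)\ge\kappa L/2.$$

For each of them, choose $A^{(i)}$ and $\tilde u_i$ as in Step 2 with $P\tilde u_i=u$. Write $y_i=y_{J_i}$, and close the polygon by setting $y_{q+1}=y_1$. This closed polygon has length at most $2L$, and $\sum_iu\cdot(y_{i+1}-y_i)=0$. By (4.3),

$$4\eta L\ge\sum_{i=1}^q\tilde u_i\cdot(y_{i+1}-y_i)=\sum_{i=1}^q\big(A^{(i)}(y_i)-A^{(i)}(y_{i+1})\big)\ge\frac{\varepsilon\kappa L}8-2H(W).$$

Since $\varepsilon\kappa/8=6\eta$, this gives $H(W)\ge\eta L$ and proves (4.2). □

### 4.2 Descent sequences of convex functions

The two conditions in the next theorem are the sufficient decrease and relative error conditions of [1].

**Theorem 4.1.** *Let $\Phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex, and let $a,b>0$. Let $(x_n)_{n\ge0}$ be a bounded sequence in the domain of $\Phi$, and put $\ell_n=|x_n-x_{n-1}|$. Suppose that for every $n\ge1$ there is $\xi_n\in\partial\Phi(x_n)$ with*

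$$\Phi(x_n)+a\ell_n^2\le\Phi(x_{n-1}),\qquad|\xi_n|\le b\ell_n.\tag{4.4}$$

*Then*

$$\sum_{n\ge1}\ell_n\le C\operatorname{diam}\{x_n:n\ge0\},$$

*where $C$ depends only on $d$ and $a/b$.*

*Proof.* Let $D$ be the diameter. Call $k\ge1$ *marked* if $\ell_{k+1}>\ell_k/2$, and in that case put $s_k=2\ell_{k+1}$.

At an unmarked index the step length is at least halved. Thus the path up to the first marked index has length at most $2\ell_1$. The path from a marked index $k$ to the next one has length at most $s_k$. If there is no further marked index, these bounds apply to the whole remaining path. Hence

$$\sum_n\ell_n\le2D+\sum_{k\text{ marked}}s_k.$$

For marked $k$ and $j>k$, convexity and (4.4) give

$$-\xi_k\cdot(x_j-x_k)\ge\Phi(x_k)-\Phi(x_j)\ge a\ell_{k+1}^2>0.$$

Moreover $|\xi_k|\le2b\ell_{k+1}$. Therefore the marked points, numbered consecutively, satisfy (4.1) with $\nu_k=-\xi_k/|\xi_k|$ and $c=\min\{1,a/(4b)\}$.

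Apply Lemma 4.1 to any finite initial set $W$ of marked indices. A later iterate $z$ satisfies $A_k(z)\le0$ for all $k\in W$. Each $A_k$ is $1$-Lipschitz, so $H(W)\le D$ and $L(W)\le D/\theta$. The theorem follows with $C=2+1/\theta$. □

### 4.3 Strong convergence

We can now prove the convergence theorem.

**Theorem 4.2.** *Let $\mathcal D_1,\dots,\mathcal D_M$ be orthonormal bases of $\mathcal H$. For every $f\in\mathcal H$, all positive parameters and every initialization, the iterates (3.1) satisfy*

$$\sum_{n\ge1}\sum_{i=0}^M\|r_{n+1}^i-r_n^i\|<\infty,$$

*and they converge strongly to a minimizer of (1.1).*

*Proof.* By Propositions 3.1 and 3.2, the sequence $x_n=(r_n^1,\dots,r_n^M)$ is bounded and, after finitely many terms are discarded, lies in the Euclidean space $V=V_1\times\dots\times V_M$. On $V$ consider the convex function

$$\Phi(x)=\min_{w\in\mathcal H}E(w,x).$$

With $\ell_n=|x_n-x_{n-1}|$, the $M$ shrinkage steps give

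$$\Phi(x_{n-1})=E(r_n^0,x_{n-1})\ge E(r_n^0,x_n)+\tfrac12\ell_n^2\ge\Phi(x_n)+\tfrac12\ell_n^2.$$

By Section 2.1 and (3.2), the projection of $(v_n^i-v_{n+1}^0)_{i=1}^M$ onto $V$ is a subgradient $\xi_n$ of $\Phi$ at $x_n$. The definition of the residuals gives $\|v_n^i-v_n^0\|\le\sqrt M\,\ell_n$. Since $I-\operatorname{prox}_{g_0}$ is $1$-Lipschitz, also $\|v_{n+1}^0-v_n^0\|\le\sqrt M\,\ell_n$. Thus $|\xi_n|\le2M\ell_n$.

Theorem 4.1 now gives $\sum_n\ell_n<\infty$. Furthermore $\|r_{n+1}^0-r_n^0\|\le\sqrt M\,\ell_n$, so all components have finite length and converge strongly. Passing to the limit in (3.2) and using Proposition 2.1 shows that the limit is a minimizer. □

**Remark 4.1.** Orthonormality entered only through Proposition 3.2. This gives two extensions.

(i) In a finite-dimensional space, the proof applies with $V_i$ equal to the whole space and with arbitrary proper, convex, l.s.c. penalties $g_0,\dots,g_M$. Every bounded sequence generated by (3.1) then converges to a minimizer.

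(ii) Theorem 4.2 holds for frames if the penalties are changed to the *synthesis* form

$$g_i(r)=\alpha_i\min\Big\{\|c\|_{\ell^1}:r=\sum_{\varphi\in\mathcal D_i}c_\varphi\varphi\Big\}.$$

These penalties are convex, l.s.c. and coercive, because synthesis is bounded on $\ell^2$. If $v\in\partial g_i(r)$, an optimal $c$ is supported where $|\langle v,\varphi\rangle|=\alpha_i$. The atoms are bounded and $(\langle v_*,\varphi\rangle)_\varphi\in\ell^2$, so Proposition 3.2 remains valid.

## 5 A counterexample for frames

In this section, we show that Theorem 4.2 fails for frames when the penalties keep the form (1.1).

**Theorem 5.1.** *Let $M=3$, $\alpha_1=\alpha_2=\alpha_3=\alpha>0$, $\beta>0$ and $\varepsilon>0$. There are dictionaries $\mathcal D_1,\mathcal D_2,\mathcal D_3$, an image $f\in\mathcal H$ and an initialization such that:*

*(i) each $\mathcal D_i$ consists of an orthonormal basis of $\mathcal H$ and additional atoms whose squared norms sum to at most $\varepsilon$;*

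*(ii) the sequence $(r_n^2)$ generated by (3.1) does not converge weakly.*

By scaling, we may assume $\alpha=1$. We first construct an oscillating polygon. We then make an iteration follow it, and finally realize that iteration by (3.1).

### 5.1 An oscillating polygon

Let $X$ be the orthogonal sum of planes indexed by $j\ge1$. In plane $j$, choose unit vectors $e_j,e_j'$ with $\langle e_j,e_j'\rangle=\frac12$. The *coordinates* of $y\in X$ are defined by $y=\sum_j(y_je_j+y_j'e_j')$. Define the bounded, nonsymmetric bilinear form

$$B(y,z)=\sum_j\big(y_jz_j+y_j'z_j'+\tfrac12y_jz_j'\big).$$

Its quadratic form $q(y)=B(y,y)$ is positive definite.

**Lemma 5.1.** *There are a polygon $\Pi$ with finitely supported vertices $p_0=0,p_1,\dots$, and a partition of the planes into finite groups $G_0,G_1,\dots$, such that:*

*(i) the steps $\Delta_k=p_k-p_{k-1}$ satisfy*

$$B(\Delta_k,p_l-p_k)\ge\gamma_k:=2^{-2k-1}\qquad(l>k);\tag{5.1}$$

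*(ii) every $\Delta_k$ has positive $e_2$-coordinate, and the $e_1$-coordinate of $p_k$ takes each of the values $0$ and $1$ infinitely often;*

*(iii) every point of $\Pi$ has nonnegative coordinates, whose sum over $G_m$ is at most $4\cdot2^{-m}$.*

*Proof.* In any one plane, the vectors $U=2e_j+e_j'$ and $U'=e_j+2e_j'$ satisfy

$$B(U,U)=B(U,U')=B(U',U')=6,\qquad q(U'-U)=\tfrac32.$$

Given a step $\delta$, take an unused plane, put $\varsigma=\sqrt{q(\delta)/24}$, and replace $\delta$ by the three steps

$$\tfrac12\delta+\varsigma U,\qquad\varsigma(U'-U),\qquad\tfrac12\delta-\varsigma U'.\tag{5.2}$$

Their sum is $\delta$. The form $B$ vanishes on each pair of them, taken in their given order. Their $q$-values are $q(\delta)/2$, $q(\delta)/16$ and $q(\delta)/2$.

Now take a list of steps with $B(\delta_i,\delta_l)=0$ for $i<l$, and apply (5.2) to every step, using distinct unused planes. The new list has the same property, and the sum of the $q$-values is multiplied by $17/16$.

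Let $G_0=\{1,2\}$. For each $m\ge1$, start with the single step $2^{-m}e_j$ in an unused plane. Repeat the substitution until the resulting list satisfies $Q_m:=\sum_iq(\delta_i)\ge4$. Let $G_m$ be the set of planes used.

A point of a substituted polygon is a point of the preceding polygon plus a point of one triangle with vertices $0,\varsigma U,\varsigma U'$. So its coordinates are nonnegative, with sum at most

$$2^{-m}\Big(1+\frac3{\sqrt{24}}\sum_{l\ge0}2^{-l/2}\Big)<4\cdot2^{-m}.$$

Next replace each $\delta_i$ in list $m$ by the two steps

$$\tfrac12\delta_i+(-1)^{m+1}\frac{q(\delta_i)}{Q_m}e_1,\qquad\tfrac12\delta_i,$$

and concatenate the lists. The $e_1$-coordinate travels back and forth between $0$ and $1$. Pair either of these steps, through $B$, with the displacement from its endpoint to any later vertex. For the second step the result is zero. For the first it is at least $q(\delta_i)/4-q(\delta_i)/Q_m\ge0$.

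Finally, add $2^{-k}e_2$ to the $k$-th step of the whole polygon. This adds at least $2^{-k}2^{-k-1}$ to the pairing and gives (5.1). Properties (ii) and (iii) follow from the construction. □

### 5.2 An iteration that follows the polygon

Enlarge $X$ to $Z=X\oplus\operatorname{span}\{t_1,t_2,t_3\}$, where the $t_i$ are orthonormal. Let $X_1=X$, and let $X_2$ and $X_3$ be the closed spans of the $e_j$ and of the $e_j'$, respectively. Define $L_i:X\to X_i$ by

$$L_1y=-y,\qquad L_2y=\sum_jy_je_j,\qquad L_3y=\sum_jy_j'e_j'.$$

Let $e_j^\perp$ be the unit vector in plane $j$ which is orthogonal to $e_j$ and has $\langle e_j^\perp,e_j'\rangle>0$. The spaces $X_i$ have orthonormal bases

$$\mathcal B_1=\{-e_j,-e_j^\perp\}_j,\qquad\mathcal B_2=\{e_j\}_j,\qquad\mathcal B_3=\{e_j'\}_j.$$

Writing $j(b)$ for the plane containing $b$, put

$$o_i=t_i+\sum_{b\in\mathcal B_i}2^{1-j(b)}b.$$

Let $K$ be the set of sums of a point of $\Pi$ and a vector of $X$ whose component in plane $j$ has norm at most $2^{-j}$ for every $j$.

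Let $P_i$ be the orthogonal projection of $Z$ onto $X_i$, and set $\mathcal A=P_2+P_3(I-P_2)$. The reason for the choice of $B$ is that, for $a\in Z$ and $\Delta\in X$,

$$\langle a,y\rangle=B(\Delta,y)\ \text{ for all }y\in X\quad\Longrightarrow\quad\mathcal Aa=\Delta.\tag{5.3}$$

Indeed, testing with $e_j$ and $e_j'$ gives $P_2a=L_2\Delta$ and $P_3(a-P_2a)=L_3\Delta$.

**Lemma 5.2.** *For every $\tau\in(0,1/16]$, there are $a_k\in X\oplus\mathbb Rt_1$ and $\lambda_k>0$ with $\sum_k\lambda_k\|a_k\|\le\tau$ such that the following holds. Define*

$$\psi=\sum_k\lambda_k\langle\cdot,a_k\rangle^+,\qquad\sigma(x)=(I-\operatorname{prox}_\psi)(o_1-x),$$

$$x_0=0,\qquad x_{n+1}=x_n+\mathcal A\sigma(x_n).\tag{5.4}$$

*Then $x_n$ and $x_n+P_1\sigma(x_n)$ belong to $K$ for all $n$. The $e_1$-coordinate of $x_n$ is infinitely often at most $1/4$, and infinitely often at least $3/4$.*

*Proof.* Choose $\tau_k>0$ so small that:

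- $\sum_k\tau_k\le\tau$;
- $\tau_k\le2^{-k-1-j}$ for every plane $j$ used by $\Delta_1,\dots,\Delta_k$;
- $|B(\Delta_i,y)|\le\gamma_i/2$ whenever $\|y\|\le\sum_{k\ge i}\tau_k$.

We add the terms of $\psi$ one at a time. Let $\sigma_k$ and $x_n^{(k)}$ be defined by (5.4) using only the first $k$ terms, so that $x_n^{(0)}=0$. We arrange that $x_n^{(k)}$ has a limit $z_k$, starting from $z_0=0$.

Given $z_{k-1}$, define the segment and the affine function

$$S_k=[z_{k-1},z_{k-1}+\Delta_k],\qquad F_k(x)=B(\Delta_k,z_{k-1}+\Delta_k-x).$$

Let $a_k\in X\oplus\mathbb Rt_1$ be the vector with $\langle o_1-x,a_k\rangle=F_k(x)$ for all $x\in X$. Its $X$-component represents $B(\Delta_k,\cdot)$, and its $t_1$-component supplies the constant. By (5.3), $\mathcal Aa_k=\Delta_k$. The optimality condition for the proximal map gives

$$\sigma_k(x)=\sum_{i\le k}\mu_ia_i,\qquad\mathcal A\sigma_k(x)=\sum_{i\le k}\mu_i\Delta_i,\qquad0\le\mu_i\le\lambda_i,\tag{5.5}$$

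where $\mu_i=\lambda_i$ if $F_i(x)>\langle\sigma_k(x),a_i\rangle$, and $\mu_i=0$ if $F_i(x)<\langle\sigma_k(x),a_i\rangle$.

Put $N_0=0$. We claim that $N_k>N_{k-1}$ and $\lambda_k\le\tau_k/\|a_k\|$ can be chosen so that:

(a) $\|x_{N_k}^{(k-1)}-z_{k-1}\|\le\tau_k$, and $\|x_n^{(k)}-x_n^{(k-1)}\|\le\tau_k$ for $n\le N_k$;

(b) $\operatorname{dist}(x_n^{(k)},S_k)\le\tau_k$ for $n\ge N_k$;

(c) the limit $z_k$ exists, and $\|z_k-z_{k-1}-\Delta_k\|\le\tau_k$.

Suppose the earlier stages are complete. When $k=1$, the terms involving $a_{k-1}$, $F_{k-1}$ or $\Delta_{k-1}$ below are omitted.

*The earlier terms near $S_k$.* By (5.1), property (c) at the earlier stages and the choice of the $\tau_l$, we have $F_i\le-\gamma_i/2$ on $S_k$ for $i\le k-2$.

The point $z_{k-1}$ is fixed by the previous iteration. Every $\Delta_i$ has positive $e_2$-coordinate, so all multipliers of that iteration vanish at $z_{k-1}$. Hence $F_{k-1}(z_{k-1})\le0$. Since $B(\Delta_{k-1},\Delta_k)>0$, we get $F_{k-1}\le0$ on $S_k$. It follows that $\sigma_{k-1}=0$ on $S_k$, and (2.1) gives

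$$\|\sigma_k(x)\|\le\operatorname{dist}(x,S_k)+\lambda_k\|a_k\|.$$

Thus there is a neighborhood $\mathcal U$ of $S_k$ on which $\mu_i=0$ for $i\le k-2$, for all sufficiently small $\lambda_k$.

*Motion along $S_k$.* Choose first $N=N_k$ large and then $\lambda_k$ small. By continuity over finitely many steps, (a) holds, and

$$\eta:=\|x_N^{(k)}-z_{k-1}\|+\lambda_k$$

is as small as we wish. The constants below are independent of $N$, $\lambda_k$ and $n$. Up to and including a possible first exit from $\mathcal U$, we have

$$x_n^{(k)}=x_N^{(k)}+s_n'\Delta_{k-1}+s_n\Delta_k\qquad(n\ge N),$$

where $s_n'$ and $s_n$ start at zero and increase by $\mu_{k-1}$ and $\mu_k$ at each step.

If $\mu_{k-1}>0$ at a point $x_n^{(k)}\in\mathcal U$, then

$$\mu_{k-1}\|a_{k-1}\|^2-C\eta\le F_{k-1}(x_n^{(k)})\le C\eta-s_n'q(\Delta_{k-1}).$$

Therefore $s_{n+1}'=O(\eta)$ throughout, and $\sigma_k(x_n^{(k)})=O(\eta)$. Consequently

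$$F_k(x_n^{(k)})-\langle\sigma_k(x_n^{(k)}),a_k\rangle=(1-s_n)q(\Delta_k)+O(\eta).$$

So $s_n$ increases by $\lambda_k$ while $s_n<1-C'\eta$, and does not increase when $s_n>1+C'\eta$. The sequence stays within $O(\eta)$ of $S_k$, so for small $\eta$ it never leaves $\mathcal U$. The monotone sequences $s_n'$ and $s_n$ converge to $O(\eta)$ and $1+O(\eta)$, respectively. This proves (b) and (c).

*Passage to the limit.* By (2.1), $\sigma_k\to\sigma$ uniformly, so $x_n^{(k)}\to x_n$ for each $n$. If $N_k\le n<N_{k+1}$, use (c) at the stages before $k$, (b) at stage $k$ (if $k\ge1$), and (a) at the later stages. This expresses $x_n$ as a point of $\Pi$ plus a series of errors. The $l$-th error has norm at most $\tau_l$ and lies in the planes used by $\Delta_1,\dots,\Delta_l$.

The terms of the series $P_1\sigma=\sum_lP_1(\sigma_l-\sigma_{l-1})$ have the same two properties. The choice of the $\tau_l$ now gives both inclusions in $K$.

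Finally, (a) and (c) give $\|x_{N_{k+1}}-p_k\|\le2\tau\le1/8$. Each coordinate of a vector is at most twice its norm in absolute value, so Lemma 5.1(ii) completes the proof. □

### 5.3 The dictionaries

*Proof of Theorem 5.1.* Fix a square $Q\subset\Omega$. By the Sobolev–Poincaré inequality in the plane, there is $C_Q$ such that

$$\langle y,w\rangle\le C_Q\|y\|\,TV(w)\tag{5.6}$$

for every $w\in BV(\Omega)$ and every $y\in\mathcal H$ with mean zero and support in $\overline Q$. Apply Lemma 5.2 with $\tau=\min\{1/16,\beta/(2C_Q)\}$. Note that $\|\sigma(x)\|\le\tau$ for all $x$.

*The additional atoms.* For $i=1,2,3$, consider the sets

$$\mathcal C_i=\{o_i+L_iy+st_i:\ y\in K,\ |s|\le\tfrac12\}.$$

They lie in a ball of some radius $R$ about the origin. By Lemma 5.1(iii) and the definitions of $o_i$ and $K$, there is a summable positive sequence $(\rho_m)$ such that every $r\in\mathcal C_i$ satisfies

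$$\langle r,t_i\rangle\ge\tfrac12,\qquad\langle r,b\rangle\ge0\quad(b\in\mathcal B_i),\qquad\sum_{b\in\mathcal B_i,\ j(b)\in G_m}\langle r,b\rangle\le\rho_m.\tag{5.7}$$

The additional atoms of $\mathcal D_i$ are

$$2\rho_mt_i-\sum_{b\in\mathcal B_i,\ j(b)\in G_m}b\qquad(m\ge0),$$

and, for $i=1$ only,

$$\tfrac12\lambda_ka_k,\qquad\tfrac12\lambda_k\big(a_k+2R\|a_k\|t_1\big)\qquad(k\ge1).$$

Replacing an atom $\varphi$ by $N$ copies of $\varphi/N$ leaves the penalty unchanged and divides its total squared norm by $N$. We do this for each additional atom, so that in each dictionary the squared norms sum to at most $\varepsilon$. Put

$$\kappa_2=\kappa_3=1+2\sum_m\rho_m,\qquad\kappa_1=\kappa_2+R\sum_k\lambda_k\|a_k\|,\qquad v=\sum_{i=1}^3\kappa_it_i.$$

*The bases.* Embed $Z$ isometrically, with infinite codimension, into the mean-zero functions supported in $\overline Q$. Choose the embedding so that $v$ becomes a multiple of a cosine in one variable with many full periods across $Q$. Its primitive in that variable is uniformly small and vanishes at both ends. For high enough frequency, integration by parts gives

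$$\langle v,w\rangle\le\tfrac\beta2TV(w)\qquad(w\in BV(\Omega)).\tag{5.8}$$

Let $Y_i$ be the orthogonal complement of $X_i\oplus\mathbb Rt_i$ in $\mathcal H$. Since it is infinite-dimensional, it has an orthonormal basis in which all coefficients of the projection $P_{Y_i}v$ have absolute value at most $1/2$. Together with $\mathcal B_i$ and $t_i$, this is an orthonormal basis of $\mathcal H$. Adding the atoms above defines $\mathcal D_i$ and proves (i).

*The penalties.* Use $|s|\ge s$ for $t_i$, for the elements of $\mathcal B_i$, and for all additional atoms except $\frac12\lambda_ka_k$. The terms in $\mathcal B_i$ cancel group by group. Since $|s|+s=2s^+$, we obtain

$$g_i(r)-\langle v,r\rangle\ge h_i(r):=\tfrac12\|P_{Y_i}r\|+\begin{cases}\psi(r),&i=1,\\0,&i=2,3.\end{cases}\tag{5.9}$$

By (5.7) and the choice of $R$, equality holds on $\mathcal C_i$. Hence

$$\operatorname{prox}_{g_i}(v+\zeta)=\operatorname{prox}_{h_i}(\zeta)\quad\text{whenever}\quad\operatorname{prox}_{h_i}(\zeta)\in\mathcal C_i.\tag{5.10}$$

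For $i=2,3$ and $\|P_{Y_i}\zeta\|\le1/2$, the point $\operatorname{prox}_{h_i}(\zeta)$ is the projection of $\zeta$ onto $X_i\oplus\mathbb Rt_i$. For $\zeta\in X\oplus\mathbb Rt_1$, we have $\operatorname{prox}_{h_1}(\zeta)=\operatorname{prox}_\psi(\zeta)$.

*The iterates.* Take

$$f=v+o_1+o_2+o_3,\qquad r_0^i=o_i\quad(i=1,2,3).$$

We prove by induction that, for $n\ge1$,

$$r_n^0=0,\qquad r_n^1=o_1-x_{n-1}-\sigma(x_{n-1}),\qquad r_n^2=o_2+L_2x_n,\qquad r_n^3=o_3+L_3x_n,$$

and that each cycle starts with $f-\sum_{i\ge1}r_{n-1}^i=v+y$ for some $y\in Z$ with $\|y\|\le\tau$. Initially $y=0$.

By (5.6) and (5.8), $v+y\in\partial g_0(0)$, so $r_n^0=0$. Write $\sigma=\sigma(x_{n-1})$. The next three steps have the following inputs and outputs.

| Step | Input | Output |
|---|---|---|
| $i=1$ | $v+o_1-x_{n-1}$ | $o_1-x_{n-1}-\sigma$ |
| $i=2$ | $v+r_{n-1}^2+\sigma$ | $r_{n-1}^2+P_2\sigma$ |
| $i=3$ | $v+r_{n-1}^3+(I-P_2)\sigma$ | $r_{n-1}^3+P_3(I-P_2)\sigma$ |

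To justify the table, note that by (5.4) the last two outputs equal $o_2+L_2x_n$ and $o_3+L_3x_n$. Lemma 5.2 then places each output in the corresponding $\mathcal C_i$, so (5.10) applies. The cycle ends with residual $v+(I-P_3)(I-P_2)\sigma$, which completes the induction.

Thus $\langle r_n^2-o_2,e_1\rangle$ is the $e_1$-coordinate of $x_n$. By Lemma 5.2 it has no limit, which proves (ii). □

## 6 Conclusions

In this paper, we extended the strong convergence theorem of [21] to any finite number of orthonormal bases, and to frames in synthesis form. The proof rests on a length estimate for convex descent sequences that needs no KL inequality. Its constant grows rapidly with the number of active atoms, and it gives no convergence rate.

For frames in the analysis form (1.1), the theorem fails with three dictionaries. In our example the restored image still converges, by Proposition 3.1, while its decomposition keeps oscillating. With one frame, weak convergence follows from [9]. We have not settled the case of the total variation with exactly two frames, nor whether a counterexample exists among the wavelet and curvelet frames used in practice.
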